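# Inexact Hotelling's Deflation Is Local: Sharp Error Propagation and a Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Hotelling's deflation computes principal components one at a time and subtracts each estimate from the matrix. Liao, Kim, Barnum and Kyrillidis (2024) bounded the error of the $k$-th component by a quantity exponential in $k$, assuming that all earlier components are well separated and accurately computed. We remove the exponential growth and both assumptions. For an arbitrary sub-routine, we bound the error using only the two eigengaps adjacent to $\lambda_k$, and we determine the worst-case error up to an absolute constant for every spectrum. For $t$ steps of power iteration, we prove gap-free guarantees above a floor of order at most $\lambda_1/t^2$, up to logarithms. The floor comes from negative eigenvalues that deflation creates, and a matching lower bound shows that it cannot be removed.

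## 1 Introduction

Let $\Sigma\in\mathbb R^{d\times d}$ be a covariance matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ and orthonormal eigenvectors $u_1^*,\dots,u_d^*$. Principal Component Analysis (PCA) asks for the first $K$ of these vectors. The method of Hotelling (1933) reduces this task to $K$ calls of a leading-eigenvector sub-routine:

$$
\Sigma_1=\Sigma,\qquad v_j=\texttt{PCA}(\Sigma_j,t),\qquad \rho_j=v_j^\top\Sigma_jv_j,\qquad \Sigma_{j+1}=\Sigma_j-\rho_jv_jv_j^\top. \tag{1}
$$

The unit vector $v_j$ is inexact, so every later call receives a perturbed matrix. Let $u_j$ be the exact leading eigenvector of $\Sigma_j$. For distinct eigenvalues and sufficiently small errors, Liao et al. (2024, Theorem 3.1) proved

$$
\|v_k-u_k^*\|\le5\sum_{j\le k}\frac{\lambda_j}{\lambda_k}\|v_j-u_j\|\prod_{i=j+1}^k\Big(3+\frac{2\lambda_i}{\lambda_i-\lambda_{i+1}}\Big). \tag{2}
$$

For power iteration, they reduced the growth factor to $8^{k-j}$.

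These bounds suggest that one poorly resolved component spoils all later ones. This paper determines when that happens. Our contributions are the following.

- Theorem 3.1 bounds the error of $v_k$ without requiring $v_1,\dots,v_{k-1}$ to be close to eigenvectors. Theorem 3.2 gives matching upper and lower bounds in the error model of (2). In particular, the product in (2) can be replaced by a constant.
- Theorem 4.1 treats power iteration on an arbitrary positive semi-definite matrix. Above an explicit floor, eigenvalues are accurate without any gap, and $v_k$ converges at a rate set by its two neighboring eigenvalues.
- Theorem 4.3 shows that the floor is sharp in the worst case. Even with large neighboring gaps, order $\sqrt{\lambda_1/\lambda_k}$ iterations per component can be necessary.

**Related work.** Parlett (1998, Section 5.1) observed that a single deflation by subtraction is benign. Lin, Lu and Bai (2021) proved backward stability for repeated deflation with suitable shifts, provided every computed pair has a small residual. For the shifts in (1), their Lemma 3.2 and the theorem of Davis and Kahan (1970) already give a non-exponential propagated error, of order $(\lambda_1/g)\bar\eta$ in the notation of Section 3. Whenever that quantity is below one, our bound is $O(\bar\eta)$. Later analyses of parallel deflation (Liao, Su and Kyrillidis, 2025; Su, Liao and Kyrillidis, 2026) apply a gap-dependent perturbation bound to each component.

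Gap-free guarantees are known for block methods (Musco and Musco, 2015) and for *projection* deflation, $M\mapsto(I-vv^\top)M(I-vv^\top)$ (Allen-Zhu and Li, 2016; Jambulapati et al., 2024). We borrow three ideas from Allen-Zhu and Li: measuring an output by its mass on the lower spectrum, following an eigenvalue whose index drops at each step, and telescoping subspace angles. Their results do not cover (1), whose outputs are not orthogonal and whose matrices are indefinite. Theorem 4.3 shows that this difference matters, since their iteration count is only logarithmic in $\lambda_1/\lambda_k$.

Bounding an eigenvector error by an eigenvalue error is classical for Rayleigh–Ritz approximation (Weinberger, 1960). Lemma 3.4 is a version of that principle for low-rank updates.

## 2 Problem Setup and Notation

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\lambda_i(M)$ for the $i$-th largest eigenvalue of $M$, and $M-z$ for $M-zI$. For unit vectors, $\sin\angle(u,v)=\|uu^\top-vv^\top\|$. This satisfies the triangle inequality and is within a factor $\sqrt2$ of $\min_\pm\|u\pm v\|$.

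**Problem setup.** We assume only that $\Sigma\succeq0$ and $\lambda_K>0$, and we set $\lambda_{d+1}=0$. The update (1) is performed in exact arithmetic. In upper bounds we may assume $K<d$, by appending a zero row and column. Fix an ordered orthonormal eigenbasis of each $\Sigma_j$, with first vector $u_j$, and put

$$
\mu_j=\lambda_1(\Sigma_j),\qquad n_j=\max\{0,-\lambda_d(\Sigma_j)\},\qquad \delta_j=\sin\angle(v_j,u_j).
$$

Interlacing for rank-one updates gives

$$
\lambda_i(\Sigma_j)\ge\lambda_{i+j-1}\quad(i+j-1\le d),\qquad \mu_{j+1}\ge\lambda_2(\Sigma_j). \tag{3}
$$

Also, $\mu_{j+1}\le\mu_j$ whenever $\rho_j\ge0$. We use the Davis–Kahan theorem in the following form.

**Lemma 2.1.** *Let $M$ be symmetric and $M'=M-\rho vv^\top$. Let $P,P'$ be orthogonal projectors onto invariant subspaces of $M,M'$. If $M\preceq a$ on $\ker P$ and $M'\succeq b>a$ on the range of $P'$, then*
$$\|(I-P)P'\|\le\frac{|\rho|\,\|(I-P)v\|\,\|P'v\|}{b-a}.$$

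Indeed, eigenpairs $(\alpha,x)$ of $M$ and $(\beta,y)$ of $M'$ satisfy $(\alpha-\beta)x^\top y=\rho(x^\top v)(v^\top y)$, and summing squares bounds the Frobenius norm.

## 3 Error Propagation for an Arbitrary Sub-routine

Fix a target $2\le k\le K$ whose local gap
$$g=\min\{\lambda_{k-1}-\lambda_k,\ \lambda_k-\lambda_{k+1}\}$$
is positive. Note that $g\le\lambda_k$. All other eigenvalues may be repeated.

Let $P_j$ project onto the $k-j$ leading eigenvectors of $\Sigma_j$. For $j<k$, define the *leakage* of step $j$ and its weight by

$$
\sigma_j=\|(I-P_j)v_j\|\le\delta_j,\qquad \gamma_j=\frac{\mu_j(\mu_j-\lambda_k)}{\lambda_k}.
$$

**Theorem 3.1.** *Suppose that $12\|\Sigma_j\|\sigma_j^2\le\lambda_k$ for all $j<k$. Put*
$$
\Delta=\sum_{j<k}\gamma_j\sigma_j^2,\qquad \eta^2=\sum_{j<k}\frac{\mu_j^2\sigma_j^2}{\lambda_k^2},\qquad \mathcal E=\frac1g\sum_{j<k}\gamma_j\sigma_j\delta_j.
$$
*Then $\lambda_k\le\mu_k\le\lambda_k+2\Delta$ and*
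$$
\sin\angle(v_k,u_k^*)\le\delta_k+\min\Big\{5\sqrt{\Delta/g},\ \ 3\eta+24\mathcal E\Big\}.
$$

**Remark 1.** The first bound does not involve $\delta_1,\dots,\delta_{k-1}$. An earlier output may be an arbitrary mixture of the eigenvectors above the target. If no leakage occurs, then $u_k=\pm u_k^*$ exactly.

Now suppose, as in (2), that only the sizes of the errors are known. Given tolerances $\varepsilon_1,\dots,\varepsilon_k\in[0,1]$, let $W$ be the supremum of $\sin\angle(v_k,u_k^*)$ over all runs with $\delta_j\le\varepsilon_j$ for $j\le k$. In case of ties, $u_j$ may be any leading eigenvector. Put

$$
\bar\eta^2=\sum_{j<k}\frac{\lambda_j^2\varepsilon_j^2}{\lambda_k^2},\qquad \bar\Delta=\sum_{j<k}\frac{\lambda_j(\lambda_j-\lambda_k)}{\lambda_k}\varepsilon_j^2.
$$

**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for every spectrum with $g>0$ and all tolerances,*
$$
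c\min\Big\{1,\ \varepsilon_k+\bar\eta+\frac{\bar\Delta}{g}\Big\}\ \le\ W\ \le\ \varepsilon_k+6\bar\eta+96\frac{\bar\Delta}{g}.
$$

**Remark 2.** Take $\varepsilon_j=\delta_j$. The hypothesis of (2) implies $\sum_{j<k}\lambda_j\delta_j\le g/20$, so $\bar\Delta/g\le\lambda_k\bar\eta^2/g\le\bar\eta/20$. Under that hypothesis we therefore obtain
$$
\min_\pm\|v_k\pm u_k^*\|\le\sqrt2\,\delta_k+16\Big(\sum_{j<k}\frac{\lambda_j^2}{\lambda_k^2}\delta_j^2\Big)^{1/2}.
$$
This contains no eigengap and never exceeds the right side of (2).

**Remark 3.** For $\lambda_j=1/j$ and a common tolerance $\varepsilon$, the bound (2) grows factorially in $k$. The true worst case is $W=\Theta(\min\{1,\ k\varepsilon+k^3\varepsilon^2\})$.

### 3.1 Proof Overview

The product in (2) arises from converting between matrix errors and eigenvector errors at every step. We follow instead the scalar $\lambda_{k-j+1}(\Sigma_j)$, which starts at $\lambda_k$ and ends at $\mu_k$. Its increments are quadratic in the leakage and involve no inverse gap.

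**Lemma 3.3.** *Let $M$ be symmetric with $\mu=\lambda_1(M)$. Let $v$ be a unit vector, $\rho=v^\top Mv$ and $M'=M-\rho vv^\top$. Let $P$ project onto $m<d$ leading eigenvectors of $M$, and put $\sigma=\|(I-P)v\|$. If $z>0$ satisfies $\lambda_{m+1}(M)\le z\le\lambda_m(M)$ and $6\|M\|\sigma^2\le z$, then $\rho>0$ and*
$$\lambda_m(M')\le z+\frac{2\mu(\mu-z)}{z}\sigma^2.$$

We convert the total drift into an angle only once, using the fact that $\Sigma-\Sigma_k$ has rank at most $k-1$.

**Lemma 3.4.** *If $\lambda_{k-1}>\lambda_k>\nu\ge\lambda_2(\Sigma_k)$, then*
$$
\sin^2\angle(u_k,u_k^*)\le(\mu_k-\lambda_k)\Big(\frac1{\lambda_{k-1}-\lambda_k}+\frac1{\lambda_k-\nu}\Big).
$$

These lemmas give the first bound of Theorem 3.1. For the second, we also follow the corresponding eigenvector and show that its first-order displacements are nearly orthogonal to each other. The lower bound in Theorem 3.2 comes from a sub-routine that errs in the same direction at each step. Appendix A has the details.

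## 4 Error Propagation Under Power Iteration

We now take $v_j=\Sigma_j^tx_j/\|\Sigma_j^tx_j\|$, with unit starting vectors $x_j$. Like Liao et al., we assume

$$|x_j^\top u_j|\ge1/c_0\qquad(j\le K). \tag{4}$$

A uniformly random unit vector satisfies $\mathbb P(|x^\top u|\le s)\le s\sqrt d$. Hence independent random starts satisfy (4) with $c_0=K\sqrt d/p$, with probability at least $1-p$.

Put $B=64c_0^2K$ and $L=\log B$. Define the *floor* by $\phi_1=0$ and

$$
\phi_k=\max_{j<k}\ \lambda_j\min\Big\{\Big(\frac{8L}{t}\Big)^2,\ B^3\Big(\frac{\lambda_{j+1}}{\lambda_j}\Big)^{2t-1}\Big\}\ \le\ \lambda_1\Big(\frac{8L}t\Big)^2.
$$

**Theorem 4.1.** *Assume (4) and $t\ge8L$, and let $k\le K$.*

*(a) (No gap.) If $\lambda_k\ge\phi_k$, then*
$$
|\rho_k-\lambda_k|\le\frac{2L}{t}\lambda_k,\qquad \Big\|\Sigma-\sum_{j<k}\rho_jv_jv_j^\top\Big\|\le\Big(1+\frac{2L}t\Big)\lambda_k.
$$

*(b) (One gap.) Let $q>0$ satisfy $q\ge\max\{\lambda_{k+1},\phi_k\}/\lambda_k$ and $Bq^{t-1}\le1$. Then $v_1,\dots,v_k$ are linearly independent. The largest principal angle $\Theta$ between their span and that of $u_1^*,\dots,u_k^*$ satisfies*
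$$\sin\Theta\le3c_0\Big(\frac{k}{1-q}\Big)^{3/2}q^t.$$

*(c) (Two gaps.) If, in addition to the hypotheses of (b), $k\ge2$ and $q\ge\lambda_k/\lambda_{k-1}$, then*
$$\sin\angle(v_k,u_k^*)\le5c_0\sqrt K\,q^{t-1}.$$

**Corollary 4.2.** *Assume (4) and let $\epsilon,G\in(0,1)$. The following hold for an absolute constant $C$.*

*(i) If $\lambda_k/\lambda_{k-1}$ and $\lambda_{k+1}/\lambda_k$ are at most $1-G$, then $\sin\angle(v_k,u_k^*)\le\epsilon$ whenever*
$$t\ge C\Big(\frac{\log(B/\epsilon)}{G}+L\sqrt{\lambda_1/\lambda_k}\Big).$$

*(ii) If $\lambda_{j+1}/\lambda_j\le1-G$ for all $j\le K$, then all $K$ errors are at most $\epsilon$ whenever*
$$t\ge\frac CG\log\frac{B\lambda_1}{\epsilon\lambda_K}.$$

**Remark 4.** For $\lambda_j=1/j$, the conditions in Corollary 4.2 of Liao et al. require $t$ of order $K^2+d+K\log(c_0K/\epsilon)$. Part (ii) requires only the last term. For relative accuracy $\epsilon$ in Theorem 4.1(a), $t=O(L/\epsilon+L\sqrt K)$ suffices.

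The square root in part (i) is necessary.

**Theorem 4.3.** *Consider $\Sigma=\operatorname{diag}(1,\lambda_2,\lambda_3)$ and $K=3$.*

*(a) Let $c_0\ge2$, $t\ge2\log c_0$ and $0<\lambda_3\le\big(\frac{\log c_0}{8t}\big)^2$. There are $\lambda_2\in[\frac12,1)$ and starts satisfying (4) for which $\|\Sigma_3\|\ge2\lambda_3$ and $|v_3^\top u_3^*|\le2^{-t}$.*

*(b) Let $\lambda_2=1-1/t$ and $0<\lambda_3=o(t^{-2})$. With independent uniform starts, $v_3^\top u_3^*\to0$ in probability as $t\to\infty$.*

**Remark 5.** Both relative gaps next to $\lambda_3$ are nearly maximal here. Since $L=\Theta(\log c_0)$ for $K=3$, part (a) matches the floor $\lambda_1(8L/t)^2$ up to a constant, including its logarithm.

**Remark 6.** The exponent $t-1$ in Theorem 4.1(c) is also attained. Take $\Sigma=\operatorname{diag}(1,q)$ with $q^{t-1}\le1/10$, $x_1=(1,1)/\sqrt2$ and $x_2=u_2$. This is the lower-bound run of Appendix A.4 with $\varepsilon_1=\Theta(q^t)$, so its error is $\Omega(q^{t-1})$.

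### 4.1 Where Does the Floor Come From?

In $t$ steps, power iteration cannot distinguish eigenvalues within relative distance about $L/t$. If $v_j$ mixes such eigenvectors, deflation leaves an eigenvalue of order $-\lambda_j(L/t)^2$ where exact deflation would leave zero. Power iteration favors eigenvalues of large modulus, so it selects this spurious direction once the remaining true eigenvalues are smaller. The main task is to show that the negative eigenvalues created by different steps combine as a maximum, without accumulating.

### 4.2 Proof Overview of Theorem 4.1

Both lemmas below assume (4) and $t\ge8L$. The first controls the drift as long as the negative spectrum is small.

**Lemma 4.4.** *Let $2\le l\le K+1$, and let $z,q>0$ satisfy $\lambda_l\le z\le\lambda_{l-1}$ and $Bq^{t-1}\le1$. Suppose that $n_j\le z\le q\mu_j$ for all $j<l$. Then, for all $j\le l$,*
$$
\lambda_{l-j+1}(\Sigma_j)\le(1+\zeta)z,\qquad \zeta:=4c_0^2K(1-q)q^{2t-2}\le\tfrac1{16}\min\{1-q,\ 1/t\}.
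$$

The second controls both ends of the spectrum in one induction.

**Lemma 4.5.** *Let $z>0$ and $\phi_k\le z\le\lambda_k$. Then, for all $j\le k$,*
$$n_j\le z/2,\qquad \mu_j\le B^{1/(t-1)}\lambda_j,\qquad \rho_j\ge(1-2L/t)\mu_j.$$

Part (a) of the theorem follows from Lemma 4.5. Parts (b) and (c) follow by inserting Lemma 4.4 into Lemmas 2.1 and 3.4, respectively. Appendix B has the details.

## 5 Conclusion and Future Work

The error inherited by a component in Hotelling's deflation is controlled by its two neighboring gaps and by what earlier steps leak to its level or below. With prescribed tolerances, we determined the worst case for every spectrum. With power iteration, unresolved earlier components are harmless above a floor that is sharp in the worst case.

We do not claim that the polynomial prefactors in Theorem 4.1 are optimal, or that the floor is attained for every spectrum. It would be useful to settle these points and to include rounding errors in the update (1).

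## References

- Z. Allen-Zhu and Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. *NeurIPS*, 2016. arXiv:1607.03463.
- C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.
- H. Hotelling. Analysis of a complex of statistical variables into principal components. *J. Educ. Psychol.* 24, 1933.
- A. Jambulapati, S. Kumar, J. Li, S. Pandey, A. Pensia and K. Tian. Black-box $k$-to-1-PCA reductions: Theory and applications. *COLT*, 2024. arXiv:2403.03905.
- F. Liao, J. L. Kim, C. Barnum and A. Kyrillidis. On the error-propagation of inexact Hotelling's deflation for principal component analysis. *ICML*, 2024. arXiv:2310.04283.
- F. Liao, W. Su and A. Kyrillidis. Provable model-parallel distributed principal component analysis with parallel deflation. *CPAL*, 2025. arXiv:2502.17615.
- C.-P. Lin, D. Lu and Z. Bai. Backward stability of explicit external deflation for the symmetric eigenvalue problem. arXiv:2105.01298, 2021.
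- C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015. arXiv:1504.05477.
- B. N. Parlett. *The Symmetric Eigenvalue Problem*. SIAM, 1998.
- B. Su, F. Liao and A. Kyrillidis. AdaPaD: Adaptive parallel deflation for PEFT with self-correcting rank discovery. arXiv:2605.10741, 2026.
- H. F. Weinberger. Error bounds in the Rayleigh–Ritz approximation of eigenvectors. *J. Res. Nat. Bur. Standards* 64B, 1960.

## Appendix A. Deferred Proofs from Section 3

### A.1 Proof of Lemma 3.3

The hypotheses give $\sigma^2\le1/6$. Put $p=Pv$, $e=v-p$, $c=\|p\|$ and $\hat\rho=p^\top Mp/c^2\in[z,\mu]$. Since $\rho=c^2\hat\rho+e^\top Me$,

$$
\xi:=\hat\rho-\rho c^2=\sigma^2\hat\rho-e^\top Me+\sigma^2\rho,\qquad\text{so}\qquad|\xi|\le3\|M\|\sigma^2. \tag{5}
$$

With $h=\hat\rho-z\ge0$, we get $\rho c^2-h=z-\xi\ge z/2$. In particular, $\rho>0$. Whenever $\rho c^2>h$, completing the square gives

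$$
\max_{a\in\mathbb R}\big\{ha^2-\rho(ca+b)^2\big\}=\frac{\rho hb^2}{\rho c^2-h}. \tag{6}
$$

Thus every $x=ap/c+y$ with $y\in\ker P$ satisfies

$$
x^\top(M'-z)x\le ha^2-\rho(ca+e^\top y)^2\le\frac{2\mu(\mu-z)}z\sigma^2\|x\|^2.
$$

These vectors form a subspace of dimension $d-m+1$, so the Courant–Fischer theorem gives the claim. ∎

### A.2 Proof of Lemma 3.4

By (3), $\mu_k\ge\lambda_k$. The claim is trivial if $\mu_k\ge\lambda_{k-1}$, so take $z\in(\mu_k,\lambda_{k-1})$. The matrix

$$
\Gamma=(z-\Sigma_k)^{-1}-(z-\Sigma)^{-1}=(z-\Sigma_k)^{-1}(\Sigma_k-\Sigma)(z-\Sigma)^{-1}
$$

is symmetric and has rank at most $k-1$. Its quadratic form is positive definite on $\operatorname{span}(u_1^*,\dots,u_{k-1}^*)$, because the first resolvent is positive and the second is negative there. So $\Gamma$ has $k-1$ positive eigenvalues, and hence $\Gamma\succeq0$.

Write $s=\sin\angle(u_k,u_k^*)$. Evaluating $\Gamma$ at $u_k^*$ gives

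$$
\frac1{z-\lambda_k}\le\frac{1-s^2}{z-\mu_k}+\frac{s^2}{z-\nu}.
$$

Rearranging,

$$
s^2\le\frac{(\mu_k-\lambda_k)(z-\nu)}{(z-\lambda_k)(\mu_k-\nu)}\le(\mu_k-\lambda_k)\Big(\frac1{z-\lambda_k}+\frac1{\lambda_k-\nu}\Big).
$$

Let $z\uparrow\lambda_{k-1}$. ∎

### A.3 Proof of Theorem 3.1

**Eigenvalue drift.** For $j\le k$, define

$$
\theta_j=\lambda_{k-j+1}(\Sigma_j)\ge\lambda_k,\qquad \nu_j=\max\{\lambda_k-g/2,\ \lambda_{k-j+2}(\Sigma_j)\}\ge\lambda_k/2.
$$

Lemma 3.3 with $(m,z)=(k-j,\theta_j)$ gives $\rho_j>0$ and $\theta_{j+1}\le\theta_j+2\gamma_j\sigma_j^2$. Hence $\theta_j\le\lambda_k+2\Delta$ for all $j\le k$, which includes the claim on $\mu_k=\theta_k$.

The lemma also applies with $(m,z)=(k-j+1,\nu_j)$, where the leakage is at most $\sigma_j$. Since $\mu_j-\lambda_k\ge g$, we have $\mu_j-\nu_j\le\frac32(\mu_j-\lambda_k)$. Therefore $\nu_{j+1}\le\nu_j+6\gamma_j\sigma_j^2$.

As $\mathcal E\ge\Delta/g$, both angle bounds are trivial unless $\Delta\le g/24$. Assuming this, we obtain

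$$
\lambda_k\le\theta_j\le\lambda_k+g/12,\qquad \nu_j\le\lambda_k-g/4\qquad(j\le k). \tag{7}
$$

Lemma 3.4 now gives $\sin^2\angle(u_k,u_k^*)\le10\Delta/g$, which proves the first bound.

**One step of the eigenvector.** For the second bound we may assume $\mathcal E\le1/24$. Put $\mathcal E_j=\gamma_j\sigma_j\delta_j/g$. By (3), the eigenvalues of $\Sigma_j$ on the range of $P_j$ lie in $[\lambda_{k-1},\mu_j]$. Together with (7), this shows that $\theta_j$ is simple. Let $w_j$ be a unit eigenvector for it, with $w_1=u_k^*$ and $w_k=u_k$. Decompose orthogonally

$$w_{j+1}=\alpha_jw_j+a_j+b_j,\qquad \alpha_j=w_j^\top w_{j+1},\qquad a_j=P_jw_{j+1}.$$

Fix $j<k$ and use the notation of A.1 for $M=\Sigma_j$ and $P=P_j$. We drop the index $j$ and use primes for the index $j+1$. By (5), $|\xi|\le\lambda_k/4$. Let $A$ be the restriction of $M$ to the range of $P$.

With $\omega=\rho v^\top w'$, the eigenvalue equation reads $(M-\theta')w'=\omega v$. It follows that

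$$
a=\omega(A-\theta')^{-1}p,\qquad \omega/\rho=\omega\,p^\top(A-\theta')^{-1}p+e^\top w'.
$$

By Jensen's inequality,

$$
p^\top(A-\theta')^{-1}p-\frac1\rho\ \ge\ \frac{c^2}{\hat\rho-\theta'}-\frac1\rho=\frac{\theta'-\xi}{\rho(\hat\rho-\theta')}\ \ge\ \frac{\lambda_k}{2\mu(\mu-\theta')}.
$$

Hence $|\omega|\le2\mu(\mu-\theta')\sigma/\lambda_k\le2\gamma\sigma$. The part of $p$ orthogonal to $u$ has norm at most $\delta$, so (7) gives

$$
\|a_j\|\le|\omega|\Big(\frac1{\mu-\theta'}+\frac{12\delta}{11g}\Big)\le\frac{2\mu_j\sigma_j}{\lambda_k}+3\mathcal E_j,\qquad \|b_j\|\le\frac{4|\omega|\sigma}{g}\le8\mathcal E_j. \tag{8}
$$

Next, $M'p=Mp-\rho c^2v$ implies

$$(M'-\xi)v=(M-\hat\rho)p+(M'-\hat\rho)e.$$

The Rayleigh quotient minimizes the residual, so $\|(M-\hat\rho)p\|\le\|(M-\mu)p\|\le(\mu-\lambda_k)\delta$. Both $\hat\rho$ and the eigenvalues of $M'$ on the range of $P'$ lie in $[\lambda_{k-1},\mu]$. Applying $P'$ to the identity therefore gives $\frac34\lambda_k\|P'v\|\le2(\mu-\lambda_k)\delta$. By Lemma 2.1,

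$$
\tau_j:=\|(I-P_j)P_{j+1}\|\le\frac{12}{11g}\,\mu\sigma\|P'v\|\le3\mathcal E_j. \tag{9}
$$

**Summation.** With $\pi_j=\prod_{i=j+1}^{k-1}\alpha_i\in[-1,1]$, we have

$$w_k=\pi_0w_1+\sum_{j=1}^{k-1}\pi_j(a_j+b_j).$$

Define $y_k=0$ and $y_j=P_jy_{j+1}+\pi_ja_j$, so that $y_j$ lies in the range of $P_j$. Since $y_{j+1}\perp w_{j+1}$,

$$|\langle P_jy_{j+1},a_j\rangle|=|\langle(I-P_j)y_{j+1},w_{j+1}\rangle|\le\tau_j\|y_{j+1}\|.$$

Thus $\|y_j\|^2\le(\|y_{j+1}\|+\tau_j)^2+\|a_j\|^2$. Backward induction, followed by (8) and (9), gives

$$\|y_j\|\le\Big(\sum_{i\ge j}\|a_i\|^2\Big)^{1/2}+\sum_{i\ge j}\tau_i\le2\eta+6\mathcal E.$$

Finally, $\sum_j\pi_ja_j=y_1+\sum_j(I-P_j)y_{j+1}$. Therefore

$$\sin\angle(u_k,u_k^*)\le(1+3\mathcal E)(2\eta+6\mathcal E)+8\mathcal E\le3\eta+24\mathcal E.$$

Adding $\delta_k$ completes the proof. ∎

### A.4 Proof of Theorem 3.2

**Upper bound.** The bound is trivial unless $\bar\eta\le1/5$ and $\bar\Delta\le g/8$, so assume both. We show by induction that $\mu_j\le\lambda_j+g$ and $n_j\le\lambda_k$ for $j<k$. These two inequalities imply

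$$
\|\Sigma_j\|\le2\lambda_j,\qquad\gamma_j\le\frac{4\lambda_j(\lambda_j-\lambda_k)}{\lambda_k},\qquad12\|\Sigma_j\|\varepsilon_j^2\le24\lambda_k\bar\eta^2\le\lambda_k. \tag{10}
$$

Suppose that they hold for all $i<j$. Apply Lemma 3.3 to each $\Sigma_i$, with $m=j-i$ and $z=\lambda_{j-i+1}(\Sigma_i)\ge\lambda_k$. Summing the increments gives
$$\mu_j\le\lambda_j+2\sum_{i<j}\gamma_i\varepsilon_i^2\le\lambda_j+8\bar\Delta\le\lambda_j+g.$$
Also, $\|(\Sigma_i-\rho_i)v_i\|\le\|(\Sigma_i-\mu_i)v_i\|\le3\lambda_i\varepsilon_i$. Lemma C.1 then gives $n_j^2\le18\lambda_k^2\bar\eta^2\le\lambda_k^2$, which closes the induction.

By (10), Theorem 3.1 applies with $\eta\le2\bar\eta$ and $\mathcal E\le4\bar\Delta/g$. This is the upper bound.

**Lower bound.** Here $\gtrsim$ hides absolute positive constants. Making the first $k-1$ steps exact shows that $W\ge\varepsilon_k$.

It remains to prove $W\gtrsim\bar\eta+\bar\Delta/g$ when $\bar\Delta\le g/100$. Indeed, larger tolerances can be scaled down until $\bar\Delta=g/100$, which then gives $W\gtrsim1$. Since $\lambda_j/\lambda_k\le2(\lambda_j-\lambda_k)/g$, we have $\bar\eta^2\le2\bar\Delta/g\le1/50$. So (10) holds at each index whose preceding steps respect the tolerances.

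Choose $l\in\{k-1,k+1\}$ with $|\lambda_l-\lambda_k|=g$. We use two choices of error direction:

$$y=u_k^*,\qquad\text{and, if }l\le d,\qquad y=(u_k^*+u_l^*)/\sqrt2.$$

Let $a$ be the smallest index appearing in $y$, and let $m<a$ be the number of indices with $\lambda_j\ge\lambda_a+g$. Note that $m=k-1$ when $a=k$. With $c_j=(1-\varepsilon_j^2)^{1/2}$, consider the run

$$v_j=c_ju_j^*+\varepsilon_jy\quad(j\le m),\qquad v_j=u_j\quad(m<j\le k).$$

Superscripts will denote coordinates in the basis $(u_i^*)$.

*The run respects the tolerances.* We show inductively that $u_j^*$ is a leading eigenvector of $\Sigma_j$, with eigenvalue $\lambda_j$, for $j\le m$. At each index $i$ where this is known, (5) and (10) give

$$
\xi_i:=\lambda_i-\rho_ic_i^2,\qquad|\xi_i|\le\lambda_k/4,\qquad \tfrac34\lambda_i\le\rho_ic_i^2\le\rho_i\le2\lambda_i. \tag{11}
$$

The space $\mathcal V=\operatorname{span}\{u_i^*:i<j\text{ or }i\ge a\}$ contains $v_1,\dots,v_{j-1}$. So $\Sigma_j$ agrees with $\Sigma$ on $\mathcal V^\perp$, where $(\lambda_j,u_j^*)$ is a leading eigenpair. For a unit vector $x\in\mathcal V$, (6) gives

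$$
\begin{aligned}
x^\top(\Sigma_j-\lambda_a)x&\le\sum_{i<j}\Big[(\lambda_i-\lambda_a)(x^{(i)})^2-\rho_i\big(c_ix^{(i)}+\varepsilon_iy^\top x\big)^2\Big]\\
&\le\sum_{i<j}\frac{\rho_i(\lambda_i-\lambda_a)\varepsilon_i^2}{\lambda_a-\xi_i}\le3\bar\Delta<g.
\end{aligned}
$$

Since $\lambda_a+g\le\lambda_j$, the induction is complete.

*The error of the run.* We have $\Delta\le4\bar\Delta\le g/24$, so (7) holds. The exact steps remove the eigenvalues of $\Sigma_{m+1}$ above $\theta=\theta_{m+1}$. Hence $v_k$ is a unit eigenvector $w$ of $\Sigma_{m+1}$ for $\theta$, and

$$(\Sigma-\theta)w=\sum_{j\le m}\rho_j(v_j^\top w)v_j.$$

Put $\alpha=y^\top w$. Solving this equation in the coordinates $j\le m$, and then in the coordinate $l$ for the second choice of $y$, gives

$$
w^{(j)}=-\frac{\rho_jc_j\varepsilon_j}{\theta-\xi_j}\,\alpha,\qquad (\theta-\lambda_l)w^{(l)}=\frac{\alpha}{\sqrt2}\sum_{j\le m}\frac{\rho_j(\lambda_j-\theta)\varepsilon_j^2}{\theta-\xi_j}. \tag{12}
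$$

If $\sin\angle(w,u_k^*)\ge1/2$, we are done. Otherwise $|\alpha|\ge(\sqrt3-1)/(2\sqrt2)>1/4$. By (7) and (11),

$$
0<\theta-\xi_j\le\tfrac43\lambda_k,\qquad\lambda_j-\theta\ge\tfrac{11}{12}(\lambda_j-\lambda_k),\qquad|\theta-\lambda_l|\le\tfrac{13}{12}g.
$$

With the first choice of $y$, the first identity in (12) yields $W\gtrsim\bar\eta$. With the second choice, the second identity yields

$$W\gtrsim\frac1g\sum_{j\le m}\frac{\lambda_j(\lambda_j-\lambda_k)}{\lambda_k}\varepsilon_j^2.$$

The omitted indices $m<j<k$ have $\lambda_j-\lambda_k<2g$, so they contribute at most $2\bar\eta^2\le\bar\eta$ to $\bar\Delta/g$. If the second choice is unavailable, then $l=d+1$ and $g=\lambda_k$, so $\bar\Delta/g\le\bar\eta^2\le\bar\eta$. In all cases, $W\gtrsim\bar\eta+\bar\Delta/g$. ∎

## Appendix B. Deferred Proofs from Section 4

By (3) and (4), $\|\Sigma_j^tx_j\|\ge\mu_j^t/c_0>0$. So every unit eigenvector $w$ of $\Sigma_j$, with eigenvalue $\alpha$, satisfies

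$$|w^\top v_j|\le c_0\,|\alpha/\mu_j|^t\,|w^\top x_j|. \tag{13}$$

In B.1–B.3 we use that $L>4$ and $t\ge8L$. These give $t>32$, $B\le2^t$ and $1+1/t\le B^{1/(t-1)}\le\min\{1.2,\ 1+2L/t\}$.

### B.1 Proof of Lemma 4.4

The bound on $\zeta$ follows from $Bq^{t-1}\le1$ and $t(1-q)q^{t-1}\le1$.

Put $z_j=\max\{z,\lambda_{l-j+1}(\Sigma_j)\}$. We prove $z_j\le(1+(j-1)\zeta/K)z$ by induction, starting from $z_1=z$.

Let $j<l$, $m=l-j$ and $s=z/\mu_j\le q$. By (3), $\lambda_{m+1}(\Sigma_j)\le z_j\le\lambda_m(\Sigma_j)$. All eigenvalues after the $m$-th have modulus at most $z_j$, because $n_j\le z$. By (13), the corresponding leakage satisfies

$$\sigma^2\le c_0^2(1+\zeta)^{2t}s^{2t}\le2c_0^2s^{2t}.$$

Since $\|\Sigma_j\|=\mu_j$, we have $6\|\Sigma_j\|\sigma^2\le12c_0^2q^{2t-1}z\le z_j$. Lemma 3.3 therefore gives

$$z_{j+1}-z_j\le\frac{2\mu_j(\mu_j-z)}{z}\sigma^2\le4c_0^2(1-s)s^{2t-2}z.$$

The function $(1-s)s^{2t-2}$ increases on $[0,1-\frac1{2t-1}]$. This interval contains $q$, because $(1-\frac1{2t-1})^{t-1}\ge\frac12>q^{t-1}$. Hence $z_{j+1}-z_j\le\zeta z/K$. ∎

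### B.2 Proof of Lemma 4.5

Put $N_j=\frac z4(1+j/K)$, so that $N_j\le z/2$ for $j\le k$. We prove $n_j\le N_j$ by induction and obtain the other claims along the way. We have $n_1=0$. Suppose that $n_i\le N_i$ for all $i\le j$, where $j\le k$.

**Step 1: concentration of the outputs.** Fix $i\le j$. Let $Y$ be the random variable that assigns probability $(w^\top v_i)^2$ to the value $\alpha/\mu_i$, for each pair $(\alpha,w)$ in the eigenbasis of $\Sigma_i$. Since $\mu_i\ge\lambda_k\ge z$, we have $Y\in[-\frac12,1]$. By (13), $Y\ne0$ almost surely. Define

$$\psi_i=\mathbb E\frac{(1-Y)^2}{|Y|}.$$

Let $s=L/t\le1/8$, and split the expectation over $Y\ge e^{-s}$, $0<Y<e^{-s}$ and $Y<0$. The function $(1-y)^2y^{2t-1}$ increases on $[0,\frac{2t-1}{2t+1}]$, and $\frac{2t-1}{2t+1}\ge e^{-2/t}\ge e^{-s}$. Using (13) on the last two ranges, we get

$$
\psi_i\le s^2e^s+c_0^2s^2e^{s-2L}+\tfrac92c_0^24^{-t}\le2(L/t)^2\le\tfrac14. \tag{14}
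$$

Since $(1-\mathbb EY)^2\le\psi_i$, it follows that $\rho_i=\mu_i\mathbb EY\ge(1-2L/t)\mu_i>0$.

We also have $1/|Y|\le2+4(1-Y)^2/|Y|$, by considering $Y\ge\frac12$ and $Y<\frac12$ separately. Moreover, $(Y-\mathbb EY)^2\le(1-Y)^2+(1-\mathbb EY)^2$, since $Y\le1$. Consequently,

$$\mathbb E\frac{(Y-\mathbb EY)^2}{|Y|}\le\psi_i+\psi_i(2+4\psi_i)\le4\psi_i. \tag{15}$$

**Step 2: the top of the spectrum.** Step 1 gives $\mu_1\ge\dots\ge\mu_{j+1}$. Put $q=B^{-1/(t-1)}$. We claim that

$$\mu_l\le\lambda_l/q\qquad\text{for all }l\le\min\{j+1,k\}. \tag{16}$$

If this fails at $l$, then $l\ge2$ and $n_i\le\lambda_l<q\mu_l\le q\mu_i$ for all $i<l$. Lemma 4.4, with threshold $\lambda_l$, then gives $\mu_l\le(1+1/t)\lambda_l\le\lambda_l/q$. This is a contradiction.

**Step 3: the bottom of the spectrum.** Let $j<k$, and take $i=j$ in Step 1. By (14) and (16),

$$4\mu_j\psi_j\le0.15\,\lambda_j(8L/t)^2.$$

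For a second estimate, note that $u_j$ contributes nothing to $\psi_j$, and the other eigenvalues lie in $[-z/2,\mu_{j+1}]$ by (3). Hence (13) and (16) give

$$
4\mu_j\psi_j\le4c_0^2\frac{\mu_{j+1}^{2t-1}}{\mu_j^{2t-2}}+18c_0^24^{-t}z\le0.15\,B^3\lambda_j\Big(\frac{\lambda_{j+1}}{\lambda_j}\Big)^{2t-1}+\frac z{100}.
$$

Taking the better of the two estimates, $4\mu_j\psi_j\le0.15\phi_k+z/100\le0.16z$.

Let $r=(\Sigma_j-\rho_j)v_j$. We have $\Sigma_j+N_{j+1}\succeq z/(4K)$, and (13) gives $\mathbb P(Y<0)\le c_0^2(z/(2\mu_j))^{2t}$. Splitting by the sign of $Y$ and using (15),

$$
\begin{aligned}
r^\top(\Sigma_j+N_{j+1})^{-1}r&=\mathbb E\frac{\mu_j^2(Y-\mathbb EY)^2}{\mu_jY+N_{j+1}}\le4\mu_j\psi_j+\frac{9K\mu_j^2}{z}\,\mathbb P(Y<0)\\
&\le0.16z+9Kc_0^24^{-t}z\le N_{j+1}.
\end{aligned}
$$

Lemma C.1 gives $n_{j+1}\le N_{j+1}$, which closes the induction. Steps 1 and 2 with $j=k$ give the remaining claims. ∎

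### B.3 Proofs of Theorem 4.1 and Corollary 4.2

**Part (a).** Lemma 4.5 with $z=\lambda_k$ gives $\|\Sigma_k\|=\mu_k\le(1+2L/t)\lambda_k$ and $(1-2L/t)\lambda_k\le\rho_k\le\mu_k$.

**Part (b).** Take $z=q\lambda_k$. Lemma 4.5 gives $n_j\le z/2$ and $\rho_j>0$ for $j\le k$. Since $\mu_j\ge\lambda_k$ for these $j$, Lemma 4.4 applies with $l=k+1$. With $\nu=(1+\zeta)q\lambda_k$, it yields

$$
\lambda_{k-j+2}(\Sigma_j)\le\nu\quad(j\le k+1),\qquad\lambda_k-\nu\ge\tfrac{15}{16}(1-q)\lambda_k. \tag{17}
$$

For $j\le k$, let $Q_j$ project onto the $k-j+1$ leading eigenvectors of $\Sigma_j$. Their eigenvalues are at least $\lambda_k$. By (13) and (17),

$$\|(I-Q_j)v_j\|\le c_0(\nu/\mu_j)^t\le1.1\,c_0q^t(\lambda_k/\mu_j)^t. \tag{18}$$

Define
$$\beta_j=\frac{2c_0q^t}{1-q}\Big(\frac{\lambda_k}{\mu_j}\Big)^{t-1},$$
which is nondecreasing in $j$. The right side of (18) is at most $\beta_j$, and Lemma 2.1 gives $\|(I-Q_j)Q_{j+1}\|\le\beta_j$ for $j<k$. Therefore $\|(I-Q_i)v_j\|\le\|(I-Q_{i+1})v_j\|+\beta_i$ for $i<j$, and so $\|(I-Q_1)v_j\|\le k\beta_j$.

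Let $F=[\sqrt{\rho_1}v_1,\dots,\sqrt{\rho_k}v_k]$. Then

$$\|(I-Q_1)F\|^2\le k^2\sum_{j\le k}\mu_j\beta_j^2\le\frac{4c_0^2k^3q^{2t}}{(1-q)^2}\lambda_k.$$

Since $\Sigma=FF^\top+\Sigma_{k+1}$, Weyl's inequality and (17) give

$$\lambda_{\min}(F^\top F)\ge\lambda_k-\mu_{k+1}\ge\tfrac{15}{16}(1-q)\lambda_k.$$

So $F$ has full column rank, and the claim follows from $\sin^2\Theta\le\|(I-Q_1)F\|^2/\lambda_{\min}(F^\top F)$.

**Part (c).** Now $\lambda_k\le q\lambda_{k-1}\le q\mu_j$ for $j<k$. So Lemma 4.4 also applies with $l=k$ and threshold $\lambda_k$, and it gives $\mu_k-\lambda_k\le\zeta\lambda_k$. Using $\lambda_{k-1}-\lambda_k\ge(1-q)\lambda_k$ and (17) in Lemma 3.4,

$$\sin^2\angle(u_k,u_k^*)\le\frac{31}{15}\cdot\frac{\zeta}{1-q}\le9c_0^2Kq^{2t-2}.$$

By (18) with $j=k$, $\delta_k\le1.1c_0q^t$. The triangle inequality finishes the proof. ∎

**Corollary 4.2.** For large $C$, either condition gives $t\ge8L$ and $\phi_k\le\lambda_k/2$. Part (i) uses the first entry of the minimum defining $\phi_k$, and part (ii) uses the second. Now apply Theorem 4.1(c) with $q=\max\{\frac12,1-G\}\le e^{-G/2}$. The case $k=1$ of (ii) follows directly from (13). ∎

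### B.4 Proof of Theorem 4.3

Write $\lambda_2=1-h$ with $0<h\le\frac12$, and suppose first that $v_1=(\cos\alpha,\sin\alpha,0)$. Then $\Sigma_2$ is block diagonal. In the basis formed by $v_1$ and its perpendicular, the leading $2\times2$ block has first diagonal entry $0$ and off-diagonal entry $\pm h\sin\alpha\cos\alpha$. Its larger eigenvalue lies in $[1-h,1]$ by interlacing. Computing the determinant shows that its other eigenvalue $-n$ satisfies

$$(h\sin\alpha\cos\alpha)^2\le n\le h^2/2.$$

If the second step is exact, then

$$\Sigma_3=\lambda_3u_3^*u_3^{*\top}-n\,ww^\top\qquad\text{for a unit vector }w\perp u_3^*. \tag{19}$$

**Part (a).** Let $a=\frac12\log(c_0^2-1)\in[\frac12\log c_0,\ \log c_0]$ and $\lambda_2=e^{-a/t}$. Since $a/t\le\frac12$, we have $\frac12\ge h\ge\frac{3a}{4t}\ge\frac{3\log c_0}{8t}$.

The start $x_1=(1,\sqrt{c_0^2-1},0)/c_0$ gives $v_1=(1,1,0)/\sqrt2$, so $n\ge h^2/4\ge2\lambda_3$. Take $x_2=u_2$ and $x_3=(u_3^*+w)/\sqrt2$. All three starts satisfy (4). By (19), $\|\Sigma_3\|=n\ge2\lambda_3$ and $|v_3^\top u_3^*|\le(\lambda_3/n)^t\le2^{-t}$.

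**Part (b).** Fix $b>0$. Outside an event of probability at most $4\sqrt3\,b$, the following hold:

- the first two coordinates of $x_1$ have modulus at least $b$;
- for $j=2,3$, the start $x_j$ has overlap at least $b$ with a chosen eigenvector of $\Sigma_j$ whose eigenvalue has largest modulus.

We work on this event, with $t$ large and implied constants depending on $b$.

Since $(1-1/t)^t\in[\frac14,1]$, we have $v_1=(\cos\alpha,\sin\alpha,0)+O(2^{-t})$ with $|\sin\alpha\cos\alpha|=\Omega(1)$. So $\Sigma_2$ is within $O(2^{-t})$ of the block matrix above, with $n=\Theta(t^{-2})$. Its two non-leading eigenvalues are $O(t^{-2})$, so $\delta_2=O(2^{-t})$. Hence (19) holds up to an error $O(2^{-t})$.

Because $\lambda_3=o(n)$, the eigenvalue of $\Sigma_3$ near $-n$ has at least twice the modulus of the others. By the Davis–Kahan theorem, its eigenvector is $\pm w+O(t^22^{-t})$. The third power iteration therefore gives $|v_3^\top u_3^*|=O(t^22^{-t})$. As $b$ was arbitrary, the claim follows. ∎

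## Appendix C. An Auxiliary Lemma

**Lemma C.1.** *Let $M$ be symmetric, $v$ a unit vector, $\rho=v^\top Mv$ and $r=(M-\rho)v$. If $N>0$, $M+N\succ0$ and $r^\top(M+N)^{-1}r\le N$, then $M-\rho vv^\top\succeq-N$. In particular, every run of (1) satisfies*
$$n_{j+1}^2\le n_j^2+2\|(\Sigma_j-\rho_j)v_j\|^2.$$

*Proof.* The first claim is clear if $\rho\le0$, so let $\rho>0$. We have $(\rho+N)v=(M+N)v-r$ and $v^\top r=0$. Hence

$$(\rho+N)^2\,v^\top(M+N)^{-1}v=\rho+N+r^\top(M+N)^{-1}r\le\rho+2N.$$

Since $\rho(\rho+2N)\le(\rho+N)^2$, we get $\rho\,v^\top(M+N)^{-1}v\le1$. This is equivalent to $M+N-\rho vv^\top\succeq0$.

For the second claim, take $M=\Sigma_j$ and $v=v_j$. If $r=0$, the update replaces one eigenvalue by zero and the claim is clear. Otherwise put $N=(n_j^2+2\|r\|^2)^{1/2}$. Then

$$r^\top(M+N)^{-1}r\le\frac{\|r\|^2}{N-n_j}=\frac{N+n_j}2\le N,$$

and the first claim applies. ∎
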